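# A SECOND-MOMENT PROOF THAT OPTIMAL WORKLOADS IN MULTI-SERVER CLOSED QUEUEING NETWORKS ARE POSITIVE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the allocation of a fixed total workload in a single-class, multi-server, product form closed queueing network. Lee, Srinivasan and Yano showed that if the customers outnumber the servers at every station, then no allocation that leaves a station without work satisfies the Kuhn-Tucker conditions for maximum throughput. The optimal workload is therefore an interior fixed point. Their proof rests on the stochastic monotonicity of queue lengths in the population size. We give a short proof that starts from the product form and uses no other queueing result. The multiplier of an unloaded station is computed exactly: up to a negative factor, it is the variance of the number of busy servers plus the mean number of servers at stations where a customer is waiting. The same calculation identifies all boundary Kuhn-Tucker points for any population. It also extends to load dependent stations whose rates grow by at most one server's rate per added customer.

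## 1. INTRODUCTION

Closed queueing networks (CQNs) with the product form of Gordon and Newell [1967] are a standard model for computer and manufacturing systems. A basic design question is how to divide a given amount of work among the stations so that the throughput is as large as possible. For stations with unequal numbers of servers, Stecke and Solberg [1985] found that the best division is unbalanced. It is then natural to ask whether a small station should receive any work at all.

Lee, Srinivasan and Yano [1988], referred to below as LSY, answer this question. Their main theorem (their Theorem 1) states that when the population exceeds the number of servers at each station, every solution of the Kuhn-Tucker conditions loads every station. Their description of the optimum as an interior fixed point, and their use of the Eaves-Saigal algorithm, both depend on this theorem.

The proof in LSY obtains the derivative of the throughput at an unloaded station by a limiting argument with Little's law. Its main step is that the cycle time is nondecreasing in the population. For this step LSY combine a sojourn time formula of Reiser and Lavenberg [1980] with the theorem of Suri [1985] that queue lengths increase stochastically with the population. The step can also be read off from Shanthikumar and Yao [1988], who prove that the throughput inherits concavity and anti-starshapedness from the service rates. A third route is the theorem of Davenport and Pólya [1949] that binomial convolution preserves log-convexity. Each route is short only after a separate monotonicity or preservation theorem has been proved.

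In this paper we remove that step. We compute the first two moments of the total number of busy servers, and the theorem follows because a variance is nonnegative. No induction, coupling or limiting argument is needed.

Several ingredients are known. Our only tool is the local balance relation of the product form, which underlies mean value analysis and is also standard for zero-range processes (see, for example, Section 6 of Dai Pra and Posta [2004]). The plan of showing that a multiplier is negative, and the values of the multipliers in terms of throughputs, are due to LSY. Differentiating the normalizing constant at a zero workload to lower its degree is a device also used by Sra [2026] for single-server networks. Our contribution is the second-moment calculation and the resulting formula (7), which we have not found in the literature.

Section 2 sets up the model. Section 3.1 contains the whole proof, and Sections 3.2 and 3.3 give its interpretation and consequences. Section 4 treats load dependent stations, and Section 5 concludes.

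## 2. THE MATHEMATICAL FORMULATION

The network has $M\ge2$ stations and $N\ge2$ customers of a single class. (With one customer the throughput does not depend on the allocation.) Station $i$ has $S_i\ge1$ servers and workload $W_i\ge0$, and $\mu_i(j)=\min(j,S_i)$ of its servers are busy when it holds $j$ customers. Write $\bar W=(W_1,\dots,W_M)$.

A state is a vector $n$ of $M$ nonnegative integers. Let $|n|=\sum_i n_i$, and let $e_i$ be the $i$th unit vector. The product form weights and normalizing constants are

$$f(n)=\prod_{i=1}^M\frac{W_i^{\,n_i}}{\mu_i(1)\cdots\mu_i(n_i)},\qquad G(m)=\sum_{|n|=m}f(n), \tag{1}$$

where $0^0$ and empty products equal 1. The throughput with $m\ge1$ customers is

$$TH(m)=\frac{G(m-1)}{G(m)}. \tag{2}$$

The dependence on $\bar W$ is suppressed throughout. The symbols $E$ and $\mathrm{Var}$ refer to the stationary distribution $f(n)/G(N)$ on the states with $|n|=N$.

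### 2.1. Problem Formulation

Given a total workload $T>0$, the problem is

**P1:** Maximize $TH(N)$ over $\Gamma=\{\bar W\mid \sum_i W_i=T,\ W_i\ge0\text{ for all }i\}$.

Each $G(m)$ is a homogeneous polynomial of degree $m$ in $\bar W$ and is positive on $\Gamma$. Hence $TH(N)$ is homogeneous of degree $-1$ and analytic near $\Gamma$, and P1 has an optimal solution. Since the constraints are linear, every optimal solution satisfies the Kuhn-Tucker conditions. With $\partial_i=\partial/\partial W_i$, these require multipliers $\nu,\pi_1,\dots,\pi_M$ such that

**KT1:** $\quad\partial_iTH(N)+\nu+\pi_i=0,\qquad \pi_i\ge0,\qquad \pi_iW_i=0,\qquad i=1,\dots,M.$

## 3. CHARACTERISTICS OF OPTIMAL WORKLOADS

### 3.1. Positivity of the Workloads

Define

$$B(n)=\sum_{i=1}^M\mu_i(n_i),\qquad R(n)=\sum_{i:\,n_i>S_i}S_i .$$

Thus $B$ counts the busy servers, and $R$ counts the servers at stations where a customer is waiting.

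**Lemma 1.** For every $\bar W\in\Gamma$,

$$T\cdot TH(N)=E[B],\qquad T^2\,TH(N)\,TH(N-1)=E[B(B-1)+R]. \tag{3}$$

**Proof:** By (1), $\mu_i(n_i)f(n)=W_if(n-e_i)$ whenever $n_i\ge1$. Multiply by $h(n-e_i)$, where $h$ is any function of the state, and sum over $n$ and $i$. For $m\ge1$ this gives

$$\sum_{|n|=m}f(n)\sum_{i:\,n_i\ge1}\mu_i(n_i)\,h(n-e_i)=T\sum_{|n|=m-1}f(n)\,h(n). \tag{4}$$

With $h=1$ we get $\sum_{|n|=m}f(n)B(n)=T\,G(m-1)$. The case $m=N$ is the first identity.

Now take $h=B$ and $m=N$. By what was just shown, the right side of (4) is $T^2G(N-2)$. On the left, removing a customer from station $i$ lowers $B$ by one, unless $n_i>S_i$, in which case $B$ is unchanged. The inner sum is therefore $B(n)(B(n)-1)+R(n)$. Dividing by $G(N)$ gives the second identity. ■

**Theorem 1.** Let $\bar W\in\Gamma$ have $W_k=0$ for some $k$, and $W_j>0$ for some $j$ with $S_j<N$. Then $\bar W$ does not satisfy KT1. In particular, if $N>\max_iS_i$, then every solution of KT1, and hence every optimal allocation, has $W_i>0$ for all $i$.

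**Proof:** Suppose that $\bar W$ satisfies KT1. Multiply the $i$th equation by $W_i$ and sum. Euler's identity $\sum_iW_i\,\partial_iTH(N)=-TH(N)$ then gives

$$\nu=TH(N)/T. \tag{5}$$

At $W_k=0$, only states with $n_k=1$ contribute to $\partial_kG(m)$. Since $\mu_k(1)=1$, we have $\partial_kG(m)=G(m-1)$. Differentiating (2),

$$\partial_kTH(N)=TH(N)\,TH(N-1)-TH(N)^2. \tag{6}$$

Substitute (5) and (6) into $-\pi_k=\partial_kTH(N)+\nu$ and apply Lemma 1:

$$-T^2\pi_k=E[B(B-1)+R]-E[B]^2+E[B]=\mathrm{Var}(B)+E[R]. \tag{7}$$

The state with all $N$ customers at station $j$ has positive probability, and in that state $R=S_j>0$. Hence $\pi_k<0$, a contradiction. ■

The second assertion of Theorem 1 is the theorem of LSY.

### 3.2. Physical Interpretation

By (3), maximizing the throughput is the same as maximizing the mean number of busy servers. Suppose that station $k$ has no work, and hand it a fraction $t$ of every station's workload, so that the allocation becomes $(1-t)\bar W+tTe_k$. Whether or not KT1 holds, Euler's identity, (6) and (3) give

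$$\frac{d}{dt}TH(N)\Big|_{t=0}=T\,\partial_kTH(N)+TH(N)=\frac{\mathrm{Var}(B)+E[R]}{T}. \tag{8}$$

So a sufficiently small transfer raises the throughput whenever customers sometimes wait.

For example, take three single-server stations with $N=2$, $T=1$ and $\bar W=(\tfrac12,\tfrac12,0)$. The states $(2,0,0)$, $(1,1,0)$ and $(0,2,0)$ are equally likely, so $\mathrm{Var}(B)=2/9$, $E[R]=2/3$, and (8) gives $8/9$. Direct differentiation of $TH(2)=2/(1+\sum_iW_i^2)$, which is valid on $\Gamma$, gives the same value.

The hypothesis of Theorem 1 cannot be weakened. The next statement contains Lemmas 5 and 6 of LSY.

**Corollary 1.** An allocation $\bar W\in\Gamma$ with a zero component satisfies KT1 if and only if $S_j\ge N$ for every $j$ with $W_j>0$. In that case it is optimal, with throughput $N/T$.

**Proof:** Necessity is Theorem 1. For any allocation $B\le N$, so $TH(N)\le N/T$ by (3). If every loaded station has at least $N$ servers, then $B=N$ with probability one. The allocation then attains the bound, and so it satisfies KT1. ■

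### 3.3. The Fixed Point Characterization

We now recover the consequences that LSY draw from their theorem. Let $Q_i(m)$ be the mean number of customers at station $i$ when the population is $m$, and let

$$g_i(\bar W)=T\,\big(Q_i(N)-Q_i(N-1)\big),\qquad g=(g_1,\dots,g_M).$$

**Corollary 2.** If $N>\max_iS_i$, then $\bar W\in\Gamma$ satisfies KT1 if and only if $\bar W>\mathbf 0$ and $g(\bar W)=\bar W$. In particular, every optimal allocation is an interior fixed point of $g$.

**Proof:** By Theorem 1 we need only consider $\bar W>\mathbf 0$. The multipliers $\pi_i$ must then vanish, and by (5), KT1 is equivalent to $\partial_iTH(N)=-TH(N)/T$ for all $i$. From (1) we have $W_i\,\partial_iG(m)=G(m)Q_i(m)$, and so

$$W_i\,\partial_iTH(N)=-TH(N)\,g_i(\bar W)/T.$$

Thus KT1 is equivalent to $g_i(\bar W)=W_i$ for all $i$. ■

To call these points Brouwer fixed points, LSY invoke Suri's theorem a second time, to show that $g$ maps $\Gamma$ into itself. This too can be avoided. Let $g_i^+=\max(g_i,0)$. Since $\sum_ig_i=T$, the map with components $Tg_i^+/\sum_jg_j^+$ is a continuous map of $\Gamma$ into itself, and it has the same positive fixed points as $g$.

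For computation, LSY apply the Eaves-Saigal algorithm to a point-to-set mapping $p$. Take $x=(W_1,\dots,W_{M-1})$ as the variable, with $W_M=T-\sum_{i<M}W_i$. Put $\theta(x)=-TH(N)$ and $s(x)=\max_{1\le i\le M}(-W_i)$. Let $D(x)$ be the subdifferential of $s$, that is, the convex hull of the gradients of those $-W_i$ that attain the maximum. Then

$$p(x)=\begin{cases}\{\nabla\theta(x)\}, & s(x)<0,\\ \text{the convex hull of }\{\nabla\theta(x)\}\cup D(x), & s(x)=0,\\ D(x), & s(x)>0.\end{cases}$$

**Corollary 3.** If $N>\max_iS_i$, then the points with $\mathbf 0\in p(x)$ are exactly the solutions of KT1. At least one exists, and near each of them $p$ is the single-valued analytic map $\nabla\theta$.

The proof is given in the Appendix.

Theorem 2 of LSY asserts quadratic convergence of the algorithm. They obtain it from the facts in Corollaries 2 and 3 by citing the general analysis of Saigal [1977], so the proof above can replace theirs in that argument. We do not reprove the convergence rate. Quadratic rates of this kind ordinarily require a nonsingular derivative at the solution, a condition that is not verified in LSY or here.

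## 4. GENERALIZATION TO LOAD DEPENDENT STATIONS

The proof uses very little about the form $\min(j,S_i)$. Suppose that (1) is defined by arbitrary rate functions with $\mu_i(0)=0$, $\mu_i(1)=1$, and

$$\mu_i(m)>0,\qquad \mu_i(m)-\mu_i(m-1)\le1\qquad\text{for }1\le m\le N. \tag{9}$$

The rates need not be monotone or concave.

**Proposition 1.** Under these assumptions, let $\bar W\in\Gamma$ have $W_k=0$ for some $k$, and $W_j>0$ for some $j$ with $\mu_j(N)-\mu_j(N-1)<1$. Then $\bar W$ does not satisfy KT1.

**Proof:** Keep $B(n)=\sum_i\mu_i(n_i)$, and redefine

$$R(n)=\sum_{i:\,n_i\ge1}\mu_i(n_i)\,\big[1-\mu_i(n_i)+\mu_i(n_i-1)\big].$$

Since $B(n-e_i)=B(n)-\mu_i(n_i)+\mu_i(n_i-1)$, the inner sum in (4) with $h=B$ is again $B(B-1)+R$. Hence (3) holds, and if KT1 is satisfied, (5) to (7) follow as before. By (9) we have $R\ge0$, and by hypothesis $R(Ne_j)>0$. So $\pi_k<0$, a contradiction. ■

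## 5. CONCLUSION

We have shown that the positivity theorem of Lee, Srinivasan and Yano follows from two applications of one balance identity and the nonnegativity of a variance. The calculation gives the exact marginal gain from loading an unused station, and it determines which boundary allocations satisfy the Kuhn-Tucker conditions. It does not address the conjectures of LSY that the throughput is pseudo-concave and that the interior solution is unique. Neither conjecture is used in this paper.

## APPENDIX

**Proof of Corollary 3:** Let $c$ be the point at which every $W_i$ equals $T/M$, so that $s(c)<0$. If $s(x)\ge0$ and $v\in D(x)$, convexity of $s$ gives $v\cdot(c-x)\le s(c)-s(x)<0$. Hence $\mathbf 0\notin D(x)$, and in particular $p$ has no zero with $s(x)>0$.

Suppose that $s(x)=0$ and $\mathbf 0\in p(x)$. Since $\mathbf 0\notin D(x)$, the coefficient of $\nabla\theta(x)$ in the convex combination is positive. Dividing by it, we obtain $\pi_i\ge0$ with $\pi_iW_i=0$ such that

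$$\nabla\theta(x)=\sum_{i=1}^M\pi_i\nabla W_i,$$

where the gradients are taken with respect to $x$. In coordinates, this says that $\partial_iTH(N)+\pi_i$ has the same value for all $i$. Thus KT1 holds at an allocation with a zero component, contrary to Theorem 1.

Every zero of $p$ therefore lies in the open set where $s<0$. On that set $p=\{\nabla\theta\}$, and $\nabla\theta=\mathbf 0$ is equivalent to KT1. By Theorem 1, all solutions of KT1 lie in the same set. An optimal solution of P1 is one of them. ■
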